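\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf The Speed of Learning a Nonlinear Plant from Sinusoids with Discrete-Time High-Order Tuners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order tuners learn at a rate set by the level of persistent excitation. We determine this level for input-affine polynomial plants of order $n$, with $N$ unknown parameters, driven by $r$ sinusoids. As the degree of the model grows, the level is $\exp(-\Theta(N^{1/\min\{r,n\}}))$. The upper bound holds for every plant with an analytic steady state. The lower bound holds with any prescribed probability over the frequencies, the amplitude, and a small perturbation of $n+1$ plant coefficients, the other coefficients being arbitrary and bounded. As a result, the Heavy Ball and Nesterov tuners need $\exp(\Theta(N^{1/\min\{r,n\}}))$ samples to halve the parameter error.
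\end{abstract}

\section{Introduction}
\label{sec:intro}

Exponentially fast parameter learning in an adaptive system rests on persistent excitation of the regressor \cite{Narendra}. The regressor, however, is produced by the plant, and the designer can only choose the input. The usual choice is a sum of a few sinusoids. This paper asks how fast a nonlinear plant can be learned from such an input.

High-order tuners were introduced in \cite{Morse}, and discrete-time versions that remain stable under time-varying regressors were developed in \cite{Gaudio}. Cui and Annaswamy \cite{Cui} applied a Heavy Ball (HB) tuner and a Nesterov (NA) tuner to nonlinear autoregressive plants. They proved that the parameter error decays exponentially, with a guaranteed rate proportional to the square of the excitation level $\epsilon$. In their theorems $\epsilon$ is part of the hypothesis. The speed of learning therefore remains unknown until $\epsilon$ is related to the input.

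For linear plants, persistent excitation amounts to having as many spectral lines as parameters \cite{Boyd}. Nonlinearities create additional lines, and Lin and Kanellakopoulos \cite{Lin} showed that they can reduce the richness required of a reference signal. Conditions for informative experiments on rational systems are given in \cite{Gevers}, and rank conditions for signals generated by autonomous systems in \cite{Padoan}. For analytic plants with random inputs and disturbances, persistent excitation is proved in \cite{Musavi}, with constants that are shown to exist but are not estimated. These results concern whether the excitation level is positive. We know of no earlier result that determines its size for a sinusoidally driven plant that is nonlinear in its past outputs.

In this paper the model contains the input-affine monomials up to a given degree in $n$ past outputs and $m$ past inputs, and it has $N$ parameters. The input consists of $r\ge m/2$ sinusoids. For fixed $n,m,r$, we prove matching bounds
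\begin{equation}
\label{eq:law}
\log(1/\epsilon)\asymp N^{1/\min\{r,n\}},
\end{equation}
and show that the logarithm of the learning time of HB and NA has the same order. One sinusoid thus leads to a learning time $e^{\Theta(N)}$, two lead to $e^{\Theta(\sqrt N)}$, and so on up to $n$ sinusoids. No bounded input improves on the order reached with $n$ sinusoids. The limitation expressed by \eqref{eq:law} holds for every plant in the class. Attaining it requires some genericity, since a linear plant may leave the nonlinear regressor unexcited. We show that it suffices to randomize the input, the $n$ linear output coefficients, and one quadratic coefficient.

The main difficulty is the lower bound on $\epsilon$ when $r<n$. The past outputs then lie on a torus of dimension at most $r$ in $\R^n$, known only implicitly, and no polynomial may be too small on this torus. Bounds of this kind are called transcendence measures; see \cite{CP07,CP10} for graphs of entire functions and exponential curves. Our approach is to expand a determinant of Fourier coefficients in the amplitude and the plant parameters. Certain coefficients of the expansion are integer polynomials in the variables $e^{-\ii\omega_j}$, so on average they cannot be small unless they vanish identically. To show that one of low order does not vanish, we evaluate it at complex frequencies where an unstable quadratic plant is in resonance and can be solved exactly. Dimension counting, interpolation determinants, Liouville's inequality, and the passage from a polynomial to its multiples are classical devices of transcendence theory \cite{Waldschmidt}. We also use an inequality of Ingham type \cite{Ingham}.

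Section \ref{sec:problem} states the problem. Sections \ref{sec:upper} and \ref{sec:lower} prove the two sides of \eqref{eq:law}. Section \ref{sec:tuners} derives the learning times of the tuners, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

We use the plant model of \cite{Cui},
\begin{equation}
\label{eq:plant}
y_k=-\sum_{i=1}^n a_i^*y_{k-i}+\sum_{j=1}^m b_j^*u_{k-j-d}+\sum_{\ell=1}^p c_\ell^*f_\ell(x_k,v_k),
\end{equation}
where $x_k=[y_{k-1},\dots,y_{k-n}]^\top$ and $v_k=[u_{k-1-d},\dots,u_{k-m-d}]^\top$. The $f_\ell$ are all the monomials in $(x,v)$ of total degree between $2$ and $D$ that have degree at most one in $v$. Here $D\ge2$, and the monomials are ordered so that $f_1(x_k,v_k)=y_{k-n}^2$. Then $y_k=\phi_k^\top\theta^*$, where
\[
\phi_k=[-x_k^\top,v_k^\top,f_1(x_k,v_k),\dots,f_p(x_k,v_k)]^\top,\qquad \theta^*=(a^*,b^*,c^*)\in\R^N,\qquad N\asymp D^n .
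\]
The input is
\begin{equation}
\label{eq:input}
u_k=2\rho\sum_{j=1}^r\cos(\omega_jk+\psi_j),\qquad \omega,\psi\in\T^r=(\R/2\pi\Z)^r .
\end{equation}
Our results are expressed through
\begin{equation}
\label{eq:Lambda}
\bar r=\min\{r,n\},\qquad \Lambda=D^{n/\bar r}\asymp N^{1/\bar r}.
\end{equation}

\begin{definition}[As in \cite{Cui}]
The regressor is persistently exciting (PE) with level $\epsilon$ and window $\Delta T$ if, for all $k$ and all unit vectors $w\in\R^N$,
\[
\frac1{\Delta T}\sum_{i=k-\Delta T}^{k-1}|\phi_i^\top w|\ge\epsilon .
\]
\end{definition}

Write $A(s)=1+\sum_i a_i^*s^i$ and $B(s)=\sum_j b_j^*s^{j+d}$, and call $a^*\in\Cx^n$ stable if $A$ has no zero in $|s|\le1$. We assume that $b^*\neq0$ is fixed, that $|c_\ell^*|\le1$, and that $a^*$ lies in a compact box $\mathcal A\subset\R^n$ of stable vectors. The box has nonempty interior but may be arbitrarily small. The stable set is open, and the path $(t^ia_i^*)_i$, $0\le t\le1$, joins each of its points to $0$. We can therefore fix a connected open set $\Omega\subset\Cx^n$ that contains $0$ and $\mathcal A$ and has compact closure in the stable set.

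Unless stated otherwise, $C$ denotes a positive constant that may change from line to line. It may depend on $n,m,r,b^*,\mathcal A,\Omega$, and on the intervals and tuner gains fixed below. \emph{It never depends on $D$ or $c^*$.} The norm $\|\cdot\|$ of a polynomial is the Euclidean norm of its coefficients, $[z^\kappa]$ extracts a Taylor coefficient, and $|\kappa|=\sum_j|\kappa_j|$. Tori carry the uniform probability measure.

We now construct the steady state. Let $\W$ be the Banach algebra of power series in $(z,z')\in\Cx^r\times\Cx^r$ with norm
\[
\Big\|\sum Y_{\kappa\kappa'}z^\kappa z'^{\kappa'}\Big\|_\W=\sum|Y_{\kappa\kappa'}|\,\rho_1^{|\kappa|+|\kappa'|}.
\]
Let $q_j=e^{-\ii\omega_j}$. The unit delay is the isometry $(SY)(z,z')=Y(qz,q^{-1}z')$, with products taken componentwise. With $U=\sum_j(z_j+z_j')$, the plant equation becomes
\begin{equation}
\label{eq:steady}
A(S)Y=B(S)U+\sum_\ell c_\ell^*f_\ell(X,S^{1+d}U,\dots,S^{m+d}U),\qquad X=(SY,\dots,S^nY).
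\end{equation}

\begin{lemma}
\label{lem:steady}
There is $\rho_1\in(0,1)$, independent of $D$, $c^*$ and $\omega$, such that for every $a^*\in\Omega$ equation \eqref{eq:steady} has a solution $Y\in\W$ without constant term. It is holomorphic in $a^*$, and $\|Y\|_\W,\|U\|_\W\le\frac12$.
\end{lemma}

\begin{proof}
The operator $A(S)$ multiplies each monomial by a value of $A$ on the unit circle, so $\|A(S)^{-1}\|\le C$. Hence $\|A(S)^{-1}B(S)U\|_\W\le C_0\rho_1$ for a constant $C_0$. There are at most $(m+1)(e+1)^n$ monomials $f_\ell$ of degree $e$. On the ball $\|Y\|_\W\le2C_0\rho_1$, the last sum in \eqref{eq:steady} therefore has norm $O(\rho_1^2)$ and Lipschitz constant $O(\rho_1)$, uniformly in $D$. For small $\rho_1$ the contraction principle applies. The iterates starting from $0$ have no constant term, are holomorphic in $a^*$, and converge uniformly.
\end{proof}

Throughout, $0<\rho\le\rho_1/2$. For $a^*\in\mathcal A$, the sequence $y_k=Y(\rho e^{\ii(\psi+k\omega)},\rho e^{-\ii(\psi+k\omega)})$ is a real solution of \eqref{eq:plant} and \eqref{eq:input}. For small $\rho_1$ it attracts nearby solutions exponentially, because the linear part is stable and the nonlinear part has Lipschitz constant $O(\rho_1)$. We take the plant to be in this steady state, so that $\phi_k=\Phi(\psi+k\omega)$ for a function $\Phi:\T^r\to\R^N$. An entry of $\Phi$ of degree $e$ is the restriction of an element of $\W$ of norm at most $2^{-e}$. It follows that $\|\phi_k\|\le C$, and that for every unit vector $w$ the function $g=w^\top\Phi$ satisfies
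\begin{equation}
\label{eq:decay}
\sum_{\kappa\in\Z^r}2^{|\kappa|}\,\big|\widehat{g^2}(\kappa)\big|\le C .
\end{equation}

\begin{definition}
The mean-square excitation level is $\sigma=\min_{\|w\|=1}\|w^\top\Phi\|_{L^2(\T^r)}$.
\end{definition}

Taking $w$ to be a coordinate vector shows that $\sigma\le1$. The goal is to determine the sizes of $\sigma$ and $\epsilon$.

\section{Main Result 1: A Limit on the Excitation from $r$ Frequencies}
\label{sec:upper}

The idea behind the first result is that the spectral lines created by a nonlinearity decay geometrically with their order. There are only about $K^r$ lines of order at most $K$. To distinguish $N$ parameters, an estimator must therefore use lines of order $N^{1/r}$.

\begin{theorem}
\label{theo:1}
Let $H\ge1$. The following hold with $C$ depending only on $n,m,r,H$.

(i) For any input, if $|y_k|\le H$ for all $k$, then some unit vector $w$ satisfies $\sup_k|\phi_k^\top w|\le Ce^{-D/C}$.

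(ii) Suppose that $(x_k,v_k)=Z(\psi+k\omega)$, where the entries of $Z:\T^r\to\R^{n+m}$ are holomorphic and bounded by $H$ on the strip $|\mathrm{Im}\,\psi_j|\le1/H$. Then some unit vector $w$ satisfies $|\phi_k^\top w|\le Ce^{-\Lambda/C}$ for all $k$ and $\psi$.
\end{theorem}

The steady state of Section \ref{sec:problem} satisfies the hypothesis of (ii) with $H=2$. For every such plant and every choice of frequencies, both $\sigma$ and any PE level are thus at most $Ce^{-\Lambda/C}$.

\begin{proof}
Let $P(y)=yT_{D-1}(y/H)$, where $T_{D-1}$ is the Chebyshev polynomial. Then $P(y_{k-1})$ is a linear combination of entries of $\phi_k$, and it is bounded by $H$. With $t=H^{-1}+\sqrt{1+H^{-2}}>1$,
\[
\sqrt D\,\|P\|\ge|P(\ii)|\ge\tfrac12(t^{D-1}-1).
\]
Dividing $P$ by $\|P\|$ proves Theorem \ref{theo:1} (i).

If $r\ge n$, then $\Lambda=D$ and (ii) follows from (i). Let $r<n$, and let $K$ be the largest integer with $(2K+1)^r<N$. Regard the regressor as a function $\Phi$ of the phase. The vanishing of the Fourier coefficients of $w^\top\Phi$ with $\max_j|\kappa_j|\le K$ imposes $(2K+1)^r$ real linear conditions, so some unit vector $w$ satisfies them. Shifting the contour bounds each remaining coefficient by $\sqrt NH^De^{-|\kappa|/H}$. Hence
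\[
\sup_{\T^r}|w^\top\Phi|\le C\sqrt NH^De^{-K/H}.
\]
Since $K\ge(N^{1/r}-3)/2$ and $D=o(\Lambda)$, this proves Theorem \ref{theo:1} (ii).
\end{proof}

\begin{remark}
The limit applies to every estimator. The data generated by $\theta^*$ are also generated by $\theta^*+w$ with an equation error of size at most $Ce^{-\Lambda/C}$. Under disturbances of that size, no estimator can guarantee a parameter error below $1/2$. For $r<n$ we have $D=o(\Lambda)$, so rescaling the signals does not remove the limit. Note also that only the number of base frequencies enters (ii). Adding a fixed set of harmonics to the input does not change the exponent.
\end{remark}

\section{Main Result 2: The Limit Is Attained}
\label{sec:lower}

The second result shows that the lines of order $O(\Lambda)$ determine all $N$ parameters, with a loss no worse than exponential in $\Lambda$. Fix compact intervals $I_c\subset[-1,1]$ and $I_\rho\subset(0,\rho_1/2]$ of positive, but arbitrarily small, length.

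\begin{theorem}
\label{theo:2}
Let $m\le2r$, and let $c_2^*,\dots,c_p^*\in[-1,1]$ be arbitrary. Let $a^*,c_1^*,\rho,\omega$ be independent and uniformly distributed on $\mathcal A,I_c,I_\rho,\T^r$, respectively. Then

(i) $\E\log(1/\sigma)\le C\Lambda$, and

(ii) for each $\delta\in(0,1)$, with probability at least $1-\delta$, the regressor is PE for all phases $\psi$, with level $\epsilon=e^{-C\Lambda/\delta}$ and a window $\Delta T\le C(\Lambda/\delta)^{r+2}$.
\end{theorem}

The condition $m\le2r$ is necessary, since the delays of \eqref{eq:input} span at most $2r$ dimensions.

The proof uses a determinant and two lemmas. Let
\[
\mathcal I=\{0,\dots,2D\}^n\times\{0,1,2\}^r,\qquad M=|\mathcal I|=3^r(2D+1)^n .
\]
For a set $\mathcal B\subset\Z_{\ge0}^r$ with $M$ elements and a formal power series $Y(z)$, define
\[
\mathsf T[Y]=\det\Big([z^\kappa]\ z^\tau\prod_{i=1}^n(S^iY)^{\alpha_i}\Big)_{(\alpha,\tau)\in\mathcal I,\ \kappa\in\mathcal B},\qquad (SY)(z)=Y(qz).
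\]
Rescaling the variables of $Y$ by nonzero numbers $t_j$ multiplies each entry by $t^{\kappa-\tau}$. Thus
\begin{equation}
\label{eq:scale}
\mathsf T[Y(t_1z_1,\dots,t_rz_r)]=\mathsf T[Y]\prod_jt_j^{h_j},\qquad h_j=\sum_{\kappa\in\mathcal B}\kappa_j-\sum_{(\alpha,\tau)\in\mathcal I}\tau_j .
\end{equation}

Our reference plant is $y_k=\lambda y_{k-n}+y_{k-n}^2+u_k$. Let $\tilde Y(z)$ be the formal solution without constant term of
\begin{equation}
\label{eq:ref}
\tilde Y=\lambda S^n\tilde Y+(S^n\tilde Y)^2+z_1+\dots+z_r .
\end{equation}
Its coefficients are found recursively, and the only divisions are by $1-\lambda q^{n\kappa}$. Expanding in $\lambda$ therefore gives
\begin{equation}
\label{eq:Pnu}
\mathsf T[\tilde Y]=\sum_{\nu\ge0}P_\nu(q)\lambda^\nu,\qquad P_\nu\in\Z[q_1,\dots,q_r].
\end{equation}

\begin{lemma}
\label{lem:key}
There are a set $\mathcal B$ with $|\kappa|\le C\Lambda$ for all $\kappa\in\mathcal B$, and an integer $\nu\le CM\Lambda$, such that $P_\nu$ is not the zero polynomial. Both depend only on $n,r,D$.
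\end{lemma}

\begin{proof}
It suffices to find one point $q\in\Cx^r$ at which \eqref{eq:Pnu} vanishes to order at most $CM\Lambda$ at $\lambda=0$.

\textbf{Step 1: Choice of $q$.}
Choose $\bar r$ distinct roots $s_1,\dots,s_{\bar r}$ of $s^n=2$ that form a set closed under conjugation. If $\bar r<n$, take $\lfloor\bar r/2\rfloor$ nonreal pairs, and add $2^{1/n}$ when $\bar r$ is odd. Put $s_j=2^{1/n}$ for $\bar r<j\le r$, and set $q_j=1/s_j$. Then $(S^nY)(z)=Y(z/2)$.

Define $E_\lambda(t)=\sum_{j\ge1}e_jt^j$ by
\[
e_1=1,\qquad (2^j-\lambda)e_j=\sum_{i=1}^{j-1}e_ie_{j-i}\quad(j\ge2).
\]
This series satisfies $E_\lambda(t)=\lambda E_\lambda(t/2)+E_\lambda(t/2)^2+(1-\lambda/2)t$. For $\lambda$ near $0$, it follows that
\[
\tilde Y(z)=E_\lambda\Big(\frac{z_1+\dots+z_r}{1-\lambda/2}\Big).
\]
The $e_j$ are holomorphic in $|\lambda|<4$. Since $\sum_{i=1}^{j-1}\binom ji=2^j-2\le2(2^j-3)$ for $j\ge2$, induction gives $|e_j|\le2^{j-1}/j!$ when $|\lambda|\le3$, and $e_j=1/j!$ when $\lambda=2$. Hence
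\begin{equation}
\label{eq:E}
|1+E_\lambda(t)|\le e^{2|t|}\quad(|\lambda|\le3),\qquad 1+E_2(t)=e^t .
\end{equation}

Let $R=K\Lambda/D$, where $K$ is a large constant to be fixed in Step 2. Define
\[
g^\lambda_{\alpha\tau}(z)=z^\tau\prod_{i=1}^n\Big(1+E_\lambda\Big(R\sum_js_j^{-i}z_j\Big)\Big)^{\alpha_i},\qquad
\mathsf G(\lambda)=\det\big([z^\kappa]g^\lambda_{\alpha\tau}\big)_{\mathcal I\times\mathcal B}.
\]
Passing from the monomials $x^\alpha$ to the products $\prod_i(1+x_i)^{\alpha_i}$ is a unitriangular row operation. By \eqref{eq:scale} with $t_j=R(1-\lambda/2)$, the functions $\mathsf G$ and $\mathsf T[\tilde Y]$ therefore vanish to the same order at $\lambda=0$.

\textbf{Step 2: The resonant value $\lambda=2$.}
By \eqref{eq:E}, at $\lambda=2$ we have
\[
g^\lambda_{\alpha\tau}(z)=z^\tau e^{\xi_\alpha\cdot z},\qquad \xi_{\alpha,j}=R\sum_i\alpha_is_j^{-i},\qquad \xi\cdot z=\sum_j\xi_jz_j .
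\]
The constants in this step do not depend on $K$. For $\alpha\ne\alpha'$, put $Q(s)=\sum_i(\alpha_i-\alpha_i')s^{n-i}$, so that $\xi_{\alpha,j}-\xi_{\alpha',j}=RQ(s_j)/2$. The polynomial $s^n-2$ is irreducible over $\mathbb Q$, and $Q$ is a nonzero integer polynomial of smaller degree. The product of the values of $Q$ at all $n$ roots is therefore a nonzero integer. Each factor has modulus at most $4nD$, so $\max_j|Q(s_j)|\ge(4nD)^{1-n/\bar r}$. By \eqref{eq:Lambda},
\begin{equation}
\label{eq:sep}
\|\xi_\alpha-\xi_{\alpha'}\|\ge K/C .
\end{equation}

Let $j\mapsto j'$ be an involution with $s_{j'}=\bar s_j$, and let $\mathcal V=\{t\in\Cx^r:t_{j'}=\bar t_j\text{ for all }j\}$. This is a real subspace of dimension $r$ that spans $\Cx^r$ over $\Cx$. It contains every $\xi_\alpha$, and the form $\xi\cdot t$ is real and nondegenerate on it. Fix a nonzero smooth function $\chi\ge0$ supported in the unit ball of $\mathcal V$.

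For $w\in\Cx^{\mathcal I}$, write $F(z)=\sum w_{\alpha\tau}z^\tau e^{\xi_\alpha\cdot z}=\sum_\alpha p_\alpha(z)e^{\xi_\alpha\cdot z}$. The $p_\alpha$ belong to a fixed finite-dimensional space, and no nonzero polynomial vanishes on an open subset of $\ii\mathcal V$. Equivalence of norms and integration by parts give, respectively,
\begin{align*}
\int_{\mathcal V}|p_\alpha(\ii t)|^2\chi(t)\,dt&\ge\|p_\alpha\|^2/C,\\
\Big|\int_{\mathcal V}p_\alpha(\ii t)\overline{p_{\alpha'}(\ii t)}\,e^{\ii(\xi_\alpha-\xi_{\alpha'})\cdot t}\chi(t)\,dt\Big|&\le\frac{C\|p_\alpha\|\|p_{\alpha'}\|}{\|\xi_\alpha-\xi_{\alpha'}\|^{r+1}} .
\end{align*}
By \eqref{eq:sep} and a volume count in $\mathcal V$, we have $\sum_{\alpha'\ne\alpha}\|\xi_\alpha-\xi_{\alpha'}\|^{-r-1}\le CK^{-r-1}$. Therefore
\[
\int_{\mathcal V}|F(\ii t)|^2\chi(t)\,dt\ge(C^{-1}-CK^{-r-1})\|w\|^2 .
\]
Fix $K$ so that the factor on the right is positive. Then, for a constant $C_1$,
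\begin{equation}
\label{eq:ingham}
\sum_\kappa\big|[z^\kappa]F\big|\ge\sup_{|z_j|\le1}|F(z)|\ge\|w\|/C_1 .
\end{equation}

\textbf{Step 3: The order of vanishing.}
By \eqref{eq:E}, $|g^\lambda_{\alpha\tau}|\le e^{C\Lambda}$ for $|z_j|\le2$ and $|\lambda|\le3$. Cauchy's estimate gives
\begin{equation}
\label{eq:cauchy}
\big|[z^\kappa]g^\lambda_{\alpha\tau}\big|\le e^{C\Lambda}2^{-|\kappa|}.
\end{equation}
For a large constant $C_2$, the terms with $|\kappa|>C_2\Lambda$ thus contribute at most $\|w\|/(2C_1)$ to the sum in \eqref{eq:ingham}. Let $J\le(C_2\Lambda+1)^r$ be the number of remaining indices $\kappa$. At $\lambda=2$, the $M\times J$ matrix of the corresponding coefficients has $M$ singular values, each at least $1/(2C_1\sqrt J)$. By the Cauchy--Binet formula, some set $\mathcal B$ of $M$ columns satisfies
\[
|\mathsf G(2)|^2\ge J^{-M}(4C_1^2J)^{-M}\ge e^{-CM\Lambda}.
\]
On the other hand, \eqref{eq:cauchy} and Hadamard's inequality give $|\mathsf G(\lambda)|\le e^{CM\Lambda}$ for $|\lambda|\le3$. If $\mathsf G$ vanishes to order $\nu$ at $0$, the Schwarz lemma yields $|\mathsf G(2)|\le(2/3)^\nu e^{CM\Lambda}$. Hence $\nu\le CM\Lambda$.
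\end{proof}

The second lemma is a standard estimate of Cartan type, proved here in the form that we need.

\begin{lemma}
\label{lem:cartan}
Let $\mathcal O\subset\Cx^e$ be a connected open set containing $0$, and let $\mathcal K\subset\mathcal O\cap\R^e$ be a compact box of positive volume. There are $C,t>0$, depending only on $\mathcal O$ and $\mathcal K$, with the following property. If $F$ is holomorphic on $\mathcal O$, $|F|\le1$, and $F_\nu$ is one of its Taylor coefficients of total order $\nu$ at $0$, then
\[
\frac1{|\mathcal K|}\int_{\mathcal K}\log|F|\ge C\log\big(t^\nu|F_\nu|\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal P\subset\mathcal O$ be a closed polydisc of radius $t$ about $0$, so that $\sup_{\mathcal P}|F|\ge t^\nu|F_\nu|$. We may assume that $0<\sup_{\mathcal P}|F|<1$, since otherwise $F$ is zero or a unimodular constant. The function $\varphi=\log|F|/|\log\sup_{\mathcal P}|F||$ is plurisubharmonic, with $\varphi\le0$ and $\sup_{\mathcal P}\varphi=-1$. It suffices to bound $\int_{\mathcal K}\varphi$ from below.

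On a connected open set, a sequence of nonpositive subharmonic functions either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hormander}. The functions $\varphi$ are therefore uniformly bounded in $L^1$ on each compact subset of $\mathcal O$.

Divide $\mathcal K$ into finitely many small boxes $I_1\times\dots\times I_e$. For each $I_j$, take the upper half-disc whose diameter is the concentric interval of twice the length. For small boxes, the product of the closed half-discs lies in $\mathcal O$. The Poisson kernel of the $j$th half-disc is bounded below on $I_j$, uniformly for poles in a small closed disc in its interior. Since $\varphi\le0$, subharmonicity in each variable gives
\[
\varphi(\zeta)\le C^{-1}\int_{I_1\times\dots\times I_e}\varphi
\]
for all $\zeta$ in a fixed polydisc. Averaging over $\zeta$ and summing over the boxes completes the proof.
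\end{proof}

We also use the Mahler measure $\mathsf m(P)=\exp\int\log|P|$ of a polynomial, where the integral is over the unit torus. It is multiplicative, and it is at least $1$ for a nonzero integer polynomial. If the degrees of $P$ in the separate variables sum to $e$, then \cite{Mahler}
\begin{equation}
\label{eq:mahler}
\mathsf m(P)\le\|P\|\le2^e\,\mathsf m(P).
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:2}]
Take $\mathcal B$ and $\nu$ from Lemma \ref{lem:key}, and put $h=\sum_{\kappa\in\mathcal B}|\kappa|$. The numbers $\nu$, $h$ and $|h_j|$ are all at most $CM\Lambda$.

\textbf{Step 1: A determinant of Fourier coefficients.}
Let $Y$ and $X$ be as in Lemma \ref{lem:steady}. For $(\alpha,\tau)\in\mathcal I$, the series $z^\tau X^\alpha$ has norm at most $1$ in $\W$. Its restriction to $(z,z')=(\rho e^{\ii\psi},\rho e^{-\ii\psi})$ has, at $\kappa\in\mathcal B$, the Fourier coefficient
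\begin{equation}
\label{eq:fourier}
\sum_{\kappa'\in\Z^r_{\ge0}}\rho^{|\kappa|+2|\kappa'|}\,[z^{\kappa+\kappa'}z'^{\kappa'}]\,z^\tau X^\alpha .
\end{equation}
Let $\mathsf F$ be the determinant of this $M\times M$ matrix. It is holomorphic for $|\rho|<\rho_1$ and $a^*\in\Omega$. Each row has $\ell_1$ norm at most $1$, so $|\mathsf F|\le1$. By \eqref{eq:fourier}, the coefficient of $\rho^h$ in $\mathsf F$ is
\[
\mathsf T:=\mathsf T[Y(z,0)],
\]
and Cauchy's estimate gives $|\rho_1^h\mathsf T|\le1$ on $\Omega$.

\textbf{Step 2: The determinant is not small on average.}
The series $Y(z,0)$ is the unique formal solution without constant term of \eqref{eq:steady} with $U=\sum_jz_j$. Give $c_\ell^*$ the weight $\deg f_\ell-1\ge1$. By induction on $|\kappa|$, the coefficient $[z^\kappa]Y(z,0)$ is a weighted homogeneous polynomial in $c^*$ of weight $|\kappa|-1$. The entries of $\mathsf T$ thus have weights $|\kappa|-|\alpha|-|\tau|$, and $\mathsf T$ has weight
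\[
W=h-\sum_{(\alpha,\tau)\in\mathcal I}(|\alpha|+|\tau|)\le h .
\]
Since $c_1^*$ has weight one, $\mathsf T$ has degree at most $W$ in $c_1^*$. Moreover, the coefficient of $(c_1^*)^W$ does not involve $c_2^*,\dots,c_p^*$. It equals the value of $\mathsf T$ at $c^*=(1,0,\dots,0)$.

For this $c^*$ and for $a^*=(0,\dots,0,-\lambda)$, comparison with \eqref{eq:ref} gives
\[
Y(z,0)=\tilde Y(B(q_1)z_1,\dots,B(q_r)z_r).
\]
For general $c^*$, let $\mathsf T_\nu$ be the Taylor coefficient of $(-a_n^*)^\nu$ in $\mathsf T$ at $a^*=0$. By \eqref{eq:scale} and \eqref{eq:Pnu}, for almost every $\omega$,
\[
\mathsf T_\nu=(c_1^*)^W\,P_\nu(q)\prod_jB(q_j)^{h_j}+\text{terms of lower degree in }c_1^* .
\]
In particular $W\ge0$. Factor this polynomial in $c_1^*$. The average of $\log|c_1^*-\zeta|$ over $I_c$ is at least $-C$, uniformly in $\zeta\in\Cx$. Since $P_\nu$ is a nonzero integer polynomial and $B\ne0$,
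\[
\E\log|\mathsf T_\nu|\ge\log\mathsf m(P_\nu)+\sum_jh_j\log\mathsf m(B)-CW\ge-CM\Lambda .
\]
Apply Lemma \ref{lem:cartan} to $\rho_1^h\mathsf T$ as a function of $a^*\in\Omega$, with $\mathcal K=\mathcal A$, and average over $c_1^*$ and $\omega$. This gives $\E\log|\mathsf T|\ge-CM\Lambda$. Apply the lemma again, to $\mathsf F$ as a function of $\rho$ in the disc $|\rho|<\rho_1$, with $\mathcal K=I_\rho$. We obtain
\begin{equation}
\label{eq:detlower}
\E\log|\mathsf F|\ge-CM\Lambda .
\end{equation}

\textbf{Step 3: One weak direction produces many.}
Let $w$ be a unit vector with $\|w^\top\Phi\|_{L^2}=\sigma$. Write
\[
w^\top\Phi=Q_0(X)+\sum_{j=1}^mQ_j(X)\,S^{j+d}U,\qquad \sum_{j=0}^m\|Q_j\|^2=1 .
\]
Set $\zeta=e^{\ii\psi}$, so that $z=\rho\zeta$. Then
\[
\zeta_1\cdots\zeta_r\;w^\top\Phi=\zeta_1\cdots\zeta_r\Big(Q_0(X)+\rho\sum_{l=1}^r\sum_\pm\zeta_l^{\pm1}\sum_{j=1}^mq_l^{\pm(j+d)}Q_j(X)\Big)=\Pi(X,z).
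\]
Here $\Pi$ is a polynomial of degree at most $D$ in each $x_i$ and at most $2$ in each $z_l$. Let $s_\omega$ be the least singular value of the $2r\times m$ matrix $(q_l^{\pm(j+d)})$. The substitution $\zeta=z/\rho$ does not decrease any coefficient, so
\[
\|\Pi\|\ge s_0:=\min\{1,\rho s_\omega\}.
\]
Since $m\le2r$, any $m$ rows of this matrix have a Vandermonde determinant that is a nonzero trigonometric polynomial in $\omega$. The logarithm of its modulus is integrable, and hence $\E\log(1/s_0)\le C$.

Consider the products $\Pi Q$, where $Q\in\Cx[x]$ has degree at most $D$ in each variable. Their coefficient vectors form a subspace of $\Cx^{\mathcal I}$ of dimension $M_0=(D+1)^n\ge M/C$. By \eqref{eq:mahler}, and because $|X_i|\le\frac12$,
\[
\|\Pi Q\|\ge e^{-CD}s_0\|Q\|,\qquad \|(\Pi Q)(X,z)\|_{L^2}\le C\sigma\|Q\| .
\]
By Bessel's inequality, the matrix \eqref{eq:fourier} has at least $M_0$ singular values that do not exceed $e^{CD}\sigma/s_0$. All of its singular values are at most $\sqrt M$. Thus $|\mathsf F|\le(e^{CD}\sigma/s_0)^{M_0}M^{M/2}$, and
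\[
\log\frac1\sigma\le\frac1{M_0}\log\frac1{|\mathsf F|}+\log\frac1{s_0}+CD .
\]
Taking expectations and using \eqref{eq:detlower} proves Theorem \ref{theo:2} (i).

\textbf{Step 4: A short window.}
By Markov's inequality, $\sigma\ge e^{-\Lambda'}$ with probability at least $1-\delta/2$, where $\Lambda'=C\Lambda/\delta\ge1$. Let $K=\lceil C_3\Lambda'\rceil$ and $T_0=\lceil C_3K^r/\delta\rceil$ for a large constant $C_3$. For $\kappa\ne0$, the angle $\kappa\cdot\omega$ is uniform. A union bound shows that, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:dioph}
|1-e^{\ii\kappa\cdot\omega}|\ge4/T_0\qquad\text{for all }0<|\kappa|\le K .
\end{equation}
Assume that both events hold. Put $\Delta T=KT_0\le C(\Lambda/\delta)^{r+2}$, and define weights $\pi_i$ by
\[
\sum_{i=0}^{\Delta T-1}\pi_is^i=\Big(\frac{1+s+\dots+s^{T_0-1}}{T_0}\Big)^K .
\]
They sum to one and satisfy $0\le\pi_i\le1/T_0$. At $s=e^{\ii\kappa\cdot\omega}$, this polynomial has modulus at most $2^{-K}$ for the $\kappa$ in \eqref{eq:dioph}, and at most $1$ for every $\kappa$. Let $g=w^\top\Phi$ with $\|w\|=1$. Expanding $g^2$ in a Fourier series and using \eqref{eq:decay}, we find for every $\psi$ that
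\[
\sum_i\pi_i\,g(\psi+i\omega)^2\ge\sigma^2-C2^{-K}\ge\tfrac12e^{-2\Lambda'} .
\]
Since $|g|\le C$ and $\pi_i\le K/\Delta T$,
\[
\frac1{\Delta T}\sum_{i=0}^{\Delta T-1}|g(\psi+i\omega)|\ge\frac{e^{-2\Lambda'}}{CK}\ge e^{-C\Lambda/\delta},
\]
which proves Theorem \ref{theo:2} (ii).
\end{proof}

\begin{remark}
Some plants must be excluded. If $c^*=0$, the monomials in $x_k$ are trigonometric polynomials in the phase, and they span at most $(2D+1)^r$ dimensions. For $r<n$ and large $D$ this forces $\sigma=0$.
\end{remark}

\begin{remark}
The theorems also apply to a plant of fixed degree that is fitted with models of growing degree $D$. In that case $\sigma$ is nonincreasing in $D$. Markov's inequality at $D=2^j$ and the Borel--Cantelli lemma give $\log(1/\sigma)=O(\Lambda\log^2D)$ almost surely. Together with Theorem \ref{theo:1}, this shows that for almost every $(a^*,c_1^*,\rho,\omega)$,
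\[
\lim_{D\to\infty}\frac{\log\log(1/\sigma)}{\log N}=\frac1{\min\{r,n\}} .
\]
\end{remark}

\section{Learning Times of the HB and NA Algorithms}
\label{sec:tuners}

Let $L_k(\theta)=\frac12(\phi_k^\top\theta-y_k)^2$ and $\N_k=1+\|\phi_k\|^2$. The two tuners studied in \cite{Cui} are
\[
\theta_{k+1}=\bar\theta_k-\beta(\bar\theta_k-\vartheta_k),\qquad \vartheta_{k+1}=\vartheta_k-\gamma\frac{\nabla L_k(\theta_{k+1})}{\N_k},
\]
with $\bar\theta_k=\theta_k$ for HB and $\bar\theta_k=\theta_k-\gamma\beta\nabla L_k(\theta_k)/\N_k$ for NA. Fix $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/(16+\beta^2)$. It is shown in \cite[Theorems 3.1 and 4.1 and their proofs]{Cui} that
\[
V_k=\gamma^{-1}\big(\|\vartheta_k-\theta^*\|^2+\|\theta_k-\vartheta_k\|^2\big)
\]
is nonincreasing for every regressor. If $\|\phi_k\|\le C$ and the regressor is PE with level $\epsilon\le1$ and window $\Delta T$, the same theorems give
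\begin{equation}
\label{eq:cui}
V_k\le\exp\Big(-\mu\Big\lfloor\frac k{\Delta T}\Big\rfloor\Big)V_0,\qquad \mu\ge\frac{\epsilon^2}{C\Delta T}.
\end{equation}
The bound on $\mu$ is obtained by choosing the free constants of \cite{Cui} as $\lambda=\frac12$, $\eta=\epsilon/\sup_k\sqrt{\N_k}$ and $\zeta=1$.

Define the learning time $k_*$ as the least integer such that $\|\theta_k-\theta^*\|\le\frac12\|\theta_0-\theta^*\|$ for all $k\ge k_*$ and all initial estimates $\theta_0=\vartheta_0$. If there is no such integer, let $k_*=\infty$.

\begin{theorem}
\label{theo:3}
For both HB and NA, (i) $k_*\ge e^{\Lambda/C}/C$ for every plant and input of Section \ref{sec:problem}, and (ii) under the hypotheses of Theorem \ref{theo:2}, $k_*\le e^{C\Lambda/\delta}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $w$ from Theorem \ref{theo:1} (ii), and let $\epsilon_0=\sup_k|\phi_k^\top w|\le Ce^{-\Lambda/C}$. Start from $\theta_0=\vartheta_0=\theta^*+w$. Then $\|\theta_k-\theta^*\|^2\le2\gamma V_k\le2$. Since $\|\phi_k\|/\N_k\le\frac12$, each normalized gradient used by either algorithm has a component along $w$ of size at most $\epsilon_0$. Consequently,
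\[
|w^\top(\vartheta_{k+1}-\vartheta_k)|\le\gamma\epsilon_0,\qquad
|w^\top(\theta_{k+1}-\vartheta_{k+1})|\le|w^\top(\theta_k-\vartheta_k)|+2\gamma\epsilon_0 .
\]
Thus $w^\top(\theta_k-\theta^*)\ge1-3\gamma\epsilon_0k$, which proves Theorem \ref{theo:3} (i).

For any $\theta_0=\vartheta_0$, \eqref{eq:cui} gives $\|\theta_k-\theta^*\|^2\le2e^{-\mu\lfloor k/\Delta T\rfloor}\|\theta_0-\theta^*\|^2$. Hence $k_*\le C(\Delta T/\epsilon)^2$. Substituting the level and window from Theorem \ref{theo:2} (ii) proves Theorem \ref{theo:3} (ii).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to constants in the exponent, how strongly $r$ sinusoids excite an input-affine polynomial plant in steady state. The excitation level is $\exp(-\Theta(N^{1/\min\{r,n\}}))$, and the HB and NA tuners have learning time $\exp(\Theta(N^{1/\min\{r,n\}}))$. Each additional independent frequency lowers the power of $N$ until their number reaches the order of the plant. The constants are not explicit and depend on that order, and the lower bound on the excitation is proved for amplitudes below a threshold that does not depend on $N$. It remains open to attain the bound with explicit frequencies, and to treat models that also have high degree in the past inputs.

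\end{document}
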